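# Stationary Density Estimation for Nonparametric ARCH Models Beyond the Range of the Data

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how far into the tail the stationary law of the model $Z_i=\sigma(Z_{i-1})e_i$ can be estimated in relative error. The innovations are standard normal. The unknown volatility is positive and log-Lipschitz, is nondecreasing in $|x|$ on each half-line, has elasticity at most one, and satisfies a stability bound. For every such volatility, we find the local minimax risk of polynomially small tail probabilities up to a power of $\log n$, and one estimator attains it. For asymptotically linear volatility, the rate obtained by counting exceedances cannot be improved. For volatility that is regularly varying with index $\gamma<1$, the density and the tail probability can be estimated consistently at probability level $n^{-\kappa}$ when $\kappa<1/\gamma$, and we give the exact rate exponent. Locally uniform consistency is impossible when $\kappa>1/\gamma$. We also construct confidence bands with finite-sample coverage over the whole class and the whole line. Under the same regular variation, their relative width vanishes when $\kappa<\{\gamma^\gamma(2-\gamma)^{2-\gamma}\}^{1/(1-\gamma)}$, and no valid interval achieves this for $\kappa$ above that value. For square-root volatility, the two limits are $n^{-2}$ and $n^{-27/16}$.

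**JEL Codes:** C13; C14; C22.

**Keywords:** Density estimation; ARCH models; Extreme quantiles; Local minimax risk; Confidence bands; Large deviations.

## 1 Introduction

Since Engle (1982), autoregressive conditional heteroscedastic (ARCH) models have been used to explain how light-tailed shocks produce large fluctuations. A moderately large observation raises the volatility, which makes a still larger observation possible. In risk measurement, the events of interest are often rarer than anything in the sample. It is therefore natural to ask whether learning this feedback from ordinary observations reveals the probability of events that have never been observed.

Let $Z_0,\dots,Z_n$ be stationary observations from the nonparametric ARCH model

$$Z_i=\sigma(Z_{i-1})e_i,\qquad e_i\overset{\text{i.i.d.}}{\sim}N(0,1),\tag{1}$$

where $e_i$ is independent of the past and $\sigma(\cdot)$ is unknown. Write $\phi(z;\sigma^2)$ for the $N(0,\sigma^2)$ density and $\psi(t)=\mathbb P(|e_1|>t)$. The stationary density $f$ and the tail probability $Q(z)=\mathbb P(|Z_0|>z)$ satisfy

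$$f(z)=\mathbb E\,\phi(z;\sigma^2(Z_0)),\qquad Q(z)=\mathbb E\,\psi(z/\sigma(Z_0)).\tag{2}$$

With $\sigma$ known, the sample version of (2) is the look-ahead estimator of Henderson and Glynn (2001). Related identities have been used to obtain $\sqrt n$-consistent density estimators by Schick and Wefelmeyer (2007) for linear processes, by Zhao (2010) and Truquet (2019) for models with parametric volatility, and by Schick and Wefelmeyer (2013) for nonparametric regression. Our starting point is Hernandez-Bejarano and Zhao (2026). They insert a kernel estimate of $\sigma$ into (2), give a functional central limit theorem on bounded intervals, and use the estimator for the sparsity in quantile regression. These results concern absolute error, which says little about a density far below $1/n$.

Tails of ARCH-type processes have been studied by de Haan et al. (1989) and Diebolt and Guégan (1993). Statistical extrapolation has relied on a parametric volatility [Berkes et al. (2003)] or on a model for the marginal tail [Drees (2003); see Engelke et al. (2026) for a survey]. For probabilities of order $n^{-\kappa}$, de Valk (2016) obtains consistency on the logarithmic scale under a large deviation assumption. We seek the stronger property $\hat Q/Q\to1$, using an estimator that fits no tail model. We know of no earlier result that identifies when this is possible in (1).

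This paper has two goals. Both are pursued under Assumption 1 below, whose main content is that volatility increases with the size of the last observation, and at most proportionally.

The first goal is the best attainable relative error. We show that, up to logarithms, the local minimax risk for a polynomially small $Q(z)$ is

$$R_n(z)=\sup_{x\ge0}\frac{\mathbb P\big(|Z_0|>x\ \big|\ |Z_1|>z\big)}{\sqrt{1+nQ(x)}}.\tag{3}$$

The numerator is the share of the exceedances of $z$ that start from beyond $x$. The quantity $nQ(x)$ is the expected number of observations beyond $x$. Thus the difficulty is set by the rarity of the state *preceding* the event. If $\sigma$ grows like $|x|^\gamma$ with $\gamma<1$, an event of probability $n^{-\kappa}$ typically starts from a state of rarity $n^{-\gamma\kappa}$. Estimation then remains possible down to the level $n^{-1/\gamma}$.

The second goal is inference that remains valid when the volatility changes its growth rate beyond the sample. We construct such confidence bands. Under regular variation with index $\gamma<1$, we find the exact exponent at which every valid interval ceases to be informative. This exponent also exceeds one.

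Section 2 presents the results on estimation (Subsection 2.1), confidence bands (Subsection 2.2) and regression residuals (Subsection 2.3). Section 3 evaluates the exponents and states the limitations. Proofs are in Appendix A.

## 2 Main results

Throughout, $L=\log n$, $\ell(x)=\operatorname{sgn}(x)\log(1+|x|)$ and $0^0=1$. We write $f_\sigma$ and $Q_\sigma$ when the volatility must be displayed. Since $f$ is even, we take $z\ge0$.

### 2.1 Stationary density estimation in the tail

Fix $K\ge1$ and $0<\lambda\le1$.

**Assumption 1.** $\sigma$ belongs to the class $\mathcal S$ of positive, locally absolutely continuous functions such that $\sigma(0)\ge1/K$, $\sigma(\pm K)\le K$ and

$$0\le \operatorname{sgn}(x)(\log\sigma)'(x)\le\min(K,\lambda/|x|)\quad\text{for almost every }x.$$

Thus $\lambda$ bounds the elasticity $x\sigma'(x)/\sigma(x)$, and $\lambda=1$ gives the largest class. Symmetry is not required. With $\lambda=1$ and $K$ large enough, the class contains $\sqrt{\alpha_0+\alpha_1x^2}$ and $\alpha_0+\alpha_1|x|$ for $\alpha_0>0$ and $0\le\alpha_1<1$. It also contains $(\alpha_0+\alpha_1x^2)^{\gamma/2}$ for $0\le\gamma<1$. Each $\sigma\in\mathcal S$ has a unique stationary law, by Lemma 1.

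Our estimator keeps the form of (2), but estimates the volatility on blocks whose size depends on their rank.

**Step 1.** Treat positive and negative values of $Z_{i-1}$ separately. On each side, rank the indices $i\in\{1,\dots,n\}$ in decreasing order of $|Z_{i-1}|$. Block $j$ consists of the ranks $j^2+1,\dots,(j+1)^2$. Retain the complete blocks with $j\ge j_0=\lceil L^4\rceil$.

**Step 2.** For each retained block $B$, let $\hat\sigma_B^2=|B|^{-1}\sum_{i\in B}Z_i^2$. Set

$$\hat f(z)=\frac1n\sum_B|B|\,\phi(z;\hat\sigma_B^2),\qquad \hat Q(z)=\frac1n\sum_B|B|\,\psi(z/\hat\sigma_B).\tag{4}$$

The construction uses neither $K$ nor $\lambda$.

**Theorem 1.** *For every $D>0$ there is a constant $C$ with the following property. For all $\sigma\in\mathcal S$ and $n\ge C$, with probability at least $1-C/n$,*

$$\Big|\frac{\hat f(z)}{f(z)}-1\Big|+\Big|\frac{\hat Q(z)}{Q(z)}-1\Big|\le CL^8R_n(z)\quad\text{for all }z\ge0\text{ with }Q(z)\ge n^{-D}.\tag{5}$$

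The numerator in (3) equals one at $x=0$ and never exceeds $\min\{1,Q(x)/Q(z)\}$. Hence

$$(1+n)^{-1/2}\le R_n(z)\le\{1+nQ(z)\}^{-1/2}.\tag{6}$$

So $R_n$ lies between the parametric rate and the rate for counting exceedances.

We next show that $R_n$ is the right benchmark at each individual $\sigma$, in the spirit of Cai and Low (2015). Let $\mathcal U(\sigma,\rho)=\{\sigma'\in\mathcal S:\|\log(\sigma'/\sigma)\|_\infty\le\rho\}$; from here on, $\sigma'$ denotes a second volatility function. For $\theta\in\{f,Q\}$, define

$$\mathcal M_n(\theta,z,\rho)=\inf_{\hat\theta}\ \sup_{\sigma'\in\mathcal U(\sigma,\rho)}\mathbb E_{\sigma'}\min\Big\{1,\Big|\frac{\hat\theta}{\theta_{\sigma'}(z)}-1\Big|\Big\}.$$

The infimum is over all estimators, including those that know the center $\sigma$.

**Theorem 2.** *(i) For every $D>0$ there is a constant $C$ such that, for all $\sigma\in\mathcal S$, $n\ge C$ and $z\ge3K$ with $Q(z)\ge n^{-D}$,*

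$$\frac{R_n(z)}{CL}\le\mathcal M_n(Q,z,1/L)\le CL^8R_n(z).$$

*The upper bound also holds for $f$.*

*(ii) Let $\sigma\in\mathcal S$, and suppose that $\sigma(x)/|x|$ has a positive limit as $x\to\infty$ or as $x\to-\infty$. Then there is $c>0$ such that $\mathcal M_n(Q,z,\rho)\ge c\rho\{1+nQ(z)\}^{-1/2}$ for all large $n$, all $z\ge3K$ and all $\rho\in(0,1]$.*

Part (ii) covers the classical ARCH(1) volatility. Around it, probabilities below $1/n$ cannot be estimated consistently without further restrictions. Sublinear growth changes the answer. Put $s(x)=\max\{\sigma(x),\sigma(-x)\}$.

**Assumption 2.** For some $\gamma\in[0,1)$ and every $t>0$, $s(tx)/s(x)\to t^\gamma$ as $x\to\infty$.

Necessarily $\gamma\le\lambda$. Let $A=(1-\gamma)\gamma^{\gamma/(1-\gamma)}$, interpret $1/0$ as $\infty$, and define

$$r(\kappa)=\begin{cases}\tfrac12-(1-2^{-\gamma})\kappa,&0<\kappa\le2^{\gamma-1}/\gamma,\\[2pt] 1-\kappa+A\kappa^{1/(1-\gamma)},&2^{\gamma-1}/\gamma<\kappa<1/\gamma.\end{cases}\tag{7}$$

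**Theorem 3.** *Under Assumptions 1 and 2, let $Q(z_n)=n^{-\kappa+o(1)}$ with $\kappa>0$, and let $\theta\in\{f,Q\}$.*

*(i) If $\kappa<1/\gamma$, then $r(\kappa)>0$, and both $R_n(z_n)$ and $\mathcal M_n(\theta,z_n,1/L)$ equal $n^{-r(\kappa)+o(1)}$. The estimators (4) attain this exponent without knowledge of $\gamma$.*

*(ii) If $\kappa>1/\gamma$, then $\liminf_n\mathcal M_n(\theta,z_n,1/L)>0$.*

Here is the reason for the two branches of (7). The largest contribution to the *mean* in (2) comes from states of rarity $n^{-\gamma\kappa}$. The largest contribution to the *variance* comes from states of rarity $n^{-2^{1-\gamma}\gamma\kappa}$. The formula changes when the latter leave the sample, and consistency ends when the former do.

Two transitions of this kind are known for sums of random exponentials [Ben Arous et al. (2005)], and the second appears in importance sampling [Chatterjee and Diaconis (2018)]. Those results describe a given average. Theorem 3 shows that the same transitions constrain every estimator in model (1).

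### 2.2 Confidence bands on the whole line

The data cannot confirm that a growth rate persists beyond the sample. We therefore call an interval *honest* if it has coverage at least $1-\alpha$ for every $\sigma\in\mathcal S$. In this subsection $K$, $\lambda$ and $\alpha\in(0,1/2)$ are given.

As for other shape-restricted bands [Dümbgen (2003)], we invert a family of local tests. For $k\in\mathbb Z$, let $B_k=\{x:k\le L^2\ell(x)<k+1\}$, and let $N_k$ be the number of $i\in\{1,\dots,n\}$ with $Z_{i-1}\in B_k$. Define

$$S_k(\sigma')=\sum_{i:\,Z_{i-1}\in B_k}\frac{Z_i^2}{\sigma'(Z_{i-1})^2}.$$

Let $\mathcal C_n$ consist of those $\sigma'\in\mathcal S$ for which, whenever $N_k\ge1$, $S_k(\sigma')$ lies in the equal-tailed $\chi^2_{N_k}$ interval of probability $1-\alpha/\{4n(1+k^2)\}$. For $\theta\in\{f,Q\}$, let $\mathcal I_n(\theta,z)$ be the smallest closed interval containing $\{\theta_{\sigma'}(z):\sigma'\in\mathcal C_n\}$.

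For $x\ge K$, denote by $\sigma_x^-$ and $\sigma_x^+$ the smallest and largest members of $\mathcal S$ that agree with $\sigma$ on $[-x,x]$. For $|y|>x$ they are

$$\sigma_x^-(y)=\sigma(x\operatorname{sgn}y),\qquad\sigma_x^+(y)=\sigma(x\operatorname{sgn}y)\,(|y|/x)^\lambda .$$

Write $Q_x^\pm$ for their tail functions. Define $a_n$ and $b_n$ by $Q(a_n)=L^8/n$ and $Q(b_n)=1/(nL)$.

**Theorem 4.** *Suppose that Assumption 1 holds.*

*(i) For every $n\ge2$, with probability at least $1-\alpha$, we have $f(z)\in\mathcal I_n(f,z)$ and $Q(z)\in\mathcal I_n(Q,z)$ for all $z$.*

*(ii) For every $D>0$ there is a constant $C$ such that, with probability tending to one, for all $z\ge0$,*

$$\mathcal I_n(Q,z)\subset\big[(1-C/L)Q^-_{a_n}(z)-n^{-D},\ (1+C/L)Q^+_{a_n}(z)+n^{-D}\big].$$

*(iii) Every honest interval for $Q(z)$ contains $[Q^-_{b_n}(z),Q^+_{b_n}(z)]$ with probability at least $1-2\alpha-O(1/L)$, uniformly in $z$.*

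Up to the vanishing terms in (ii), the band is thus as good as any honest interval computed from a sample smaller by a power of $\log n$. No regular variation is needed for this conclusion. Under Assumption 2, the reach of honest inference is explicit. Put

$$\kappa^*=\left\{\frac{\gamma^\gamma(1+\lambda-\gamma)^{1+\lambda-\gamma}}{\lambda^\lambda}\right\}^{1/(\lambda-\gamma)}\ \text{ if }\lambda>\gamma,\qquad\kappa^*=\frac1\gamma\ \text{ if }\lambda=\gamma.\tag{8}$$

**Theorem 5.** *Under Assumptions 1 and 2, $1<\kappa^*\le1/\gamma$. Let $Q(z_n)=n^{-\kappa+o(1)}$ with $\kappa>0$, and let $\theta\in\{f,Q\}$.*

*(i) If $\kappa<\kappa^*$, then for every $\varepsilon>0$, $\mathcal I_n(\theta,z_n)\subset[(1-\varepsilon)\theta(z_n),(1+\varepsilon)\theta(z_n)]$ with probability tending to one.*

*(ii) If $\kappa>\kappa^*$, there is $\varepsilon>0$ such that every honest interval for $\theta(z_n)$ contains two positive numbers with ratio at least $n^\varepsilon$, with probability at least $1-2\alpha-o(1)$.*

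For $\kappa^*<\kappa<1/\gamma$, the estimator (4) is accurate, but its accuracy cannot be certified over $\mathcal S$. A volatility that turns upward just beyond the sample would produce the same data and a polynomially larger probability.

### 2.3 Extreme quantiles in regression with nonparametric ARCH errors

Consider $Y_i=X_i^T\beta+Z_i$ with $\beta\in\mathbb R^d$ and $Z_i$ from (1). Compute (4) from the residuals $Y_i-X_i^T\hat\beta$. For $\tau>1/2$, let $z_\tau$ be the $\tau$-th quantile of $Z_i$, and put $\hat z_\tau=\inf\{z\ge0:\hat Q(z)\le2(1-\tau)\}$.

**Assumption 3.** (i) For some filtration $(\mathcal F_i)$, $Z_i$ is $\mathcal F_i$-measurable, $X_i$ is $\mathcal F_{i-1}$-measurable, and $e_i$ is independent of $\mathcal F_{i-1}$. (ii) $\max_{0\le i\le n}\|X_i\|=o_p(L)$. (iii) $\hat\beta-\beta=O_p(n^{-1/2})$, and $\hat\beta$ has been rounded to the grid $n^{-1/2}\mathbb Z^d$.

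The rounding is Le Cam's discretization device.

**Corollary 1.** *Under Assumptions 1 and 3, the residual-based estimators satisfy (5) with probability tending to one. Suppose also that Assumption 2 holds and that $1-\tau_n=n^{-\kappa+o(1)}$ with $0<\kappa<1/\gamma$. Then, for every $\varepsilon>0$,*

$$\Big|\frac{\hat z_{\tau_n}}{z_{\tau_n}}-1\Big|+\Big|\frac{\hat f(\hat z_{\tau_n})}{f(z_{\tau_n})}-1\Big|=O_p(n^{-r(\kappa)+\varepsilon}).$$

So the sparsity $1/f(z_\tau)$ can be estimated at quantiles that the sample does not reach. Hernandez-Bejarano and Zhao (2026) conjecture that their kernel-based estimator remains $\sqrt n$-consistent when computed from residuals. Corollary 1 concerns a different estimator and loses logarithms on bounded intervals, so it does not settle that conjecture.

## 3 Numerical illustration

Table 1 evaluates (7) and (8). The entries come from the formulas; no simulation is involved.

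**Table 1:** Exponents under Assumptions 1 and 2 with $\lambda=1$.

| $\gamma$ | Rate exponent $r(1)$ at level $1/n$ | Change of branch $2^{\gamma-1}/\gamma$ | Limit of honest inference $\kappa^*$ | Limit of estimation $1/\gamma$ |
|---|---|---|---|---|
| $0$ | 0.500 | $\infty$ | 4 | $\infty$ |
| $1/4$ | 0.341 | 2.378 | 2.325 | 4 |
| $1/2$ | 0.207 | 1.414 | 27/16 | 2 |
| $3/4$ | 0.095 | 1.121 | 1.287 | 4/3 |

Take square-root volatility as an example. At level $1/n$, where counting is inconsistent, the optimal relative error is about $n^{-0.207}$. At level $n^{-3/2}$ it is $n^{-1/16+o(1)}$, and the honest band still has vanishing relative width.

All results use Gaussian innovations and a single lag. The boundary cases $\kappa=1/\gamma$ and $\kappa=\kappa^*$ are left open. The coverage in Theorem 4(i) holds in finite samples, but the rates are asymptotic. The powers of $L$ were chosen to simplify the proofs, and $j_0$ is too large for use at ordinary sample sizes.

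## References

Ben Arous, G., Bogachev, L. V., and Molchanov, S. A. (2005). Limit theorems for sums of random exponentials. *Probability Theory and Related Fields*, 132:579–612.

Berkes, I., Horváth, L., and Kokoszka, P. (2003). Estimation of the maximal moment exponent of a GARCH(1,1) sequence. *Econometric Theory*, 19:565–586.

Cai, T. T. and Low, M. G. (2015). A framework for estimation of convex functions. *Statistica Sinica*, 25:423–456.

Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Annals of Applied Probability*, 28:1099–1135.

Daley, D. J. (1968). Stochastically monotone Markov chains. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 10:305–317.

de Haan, L., Resnick, S. I., Rootzén, H., and de Vries, C. G. (1989). Extremal behaviour of solutions to a stochastic difference equation with applications to ARCH processes. *Stochastic Processes and their Applications*, 32:213–224.

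de Valk, C. (2016). Approximation and estimation of very small probabilities of multivariate extreme events. *Extremes*, 19:687–717.

Diebolt, J. and Guégan, D. (1993). Tail behaviour of the stationary density of general non-linear autoregressive processes of order 1. *Journal of Applied Probability*, 30:315–329.

Drees, H. (2003). Extreme quantile estimation for dependent data, with applications to finance. *Bernoulli*, 9:617–657.

Dümbgen, L. (2003). Optimal confidence bands for shape-restricted curves. *Bernoulli*, 9:423–449.

Engelke, S., Gnecco, N., and Sabourin, A. (2026). Extrapolation in statistical learning with extreme value theory. arXiv:2605.01909.

Engle, R. F. (1982). Autoregressive conditional heteroscedasticity with estimates of the variance of United Kingdom inflation. *Econometrica*, 50:987–1007.

Hairer, M. and Mattingly, J. C. (2011). Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI*, pages 109–117. Birkhäuser.

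Henderson, S. G. and Glynn, P. W. (2001). Computing densities for Markov chains via simulation. *Mathematics of Operations Research*, 26:375–400.

Hernandez-Bejarano, M. D. and Zhao, Z. (2026). Stationary density estimation for ARCH models with applications in quantile regression. *Borradores de Economía* 1376, Banco de la República.

Schick, A. and Wefelmeyer, W. (2007). Uniformly root-n consistent density estimators for weakly dependent invertible linear processes. *Annals of Statistics*, 35:815–843.

Schick, A. and Wefelmeyer, W. (2013). Uniform convergence of convolution estimators for the response density in nonparametric regression. *Bernoulli*, 19:2250–2276.

Truquet, L. (2019). Root-n consistent estimation of the marginal density in semiparametric autoregressive time series models. *Bernoulli*, 25:2107–2136.

Zhao, Z. (2010). Density estimation for nonlinear parametric models with conditional heteroscedasticity. *Journal of Econometrics*, 155:71–82.

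## Appendix A. Proofs

The letters $c,C$ denote positive constants depending only on $K,\lambda,\alpha,D$. In Theorem 2(ii) and under Assumption 2, they may also depend on $\sigma$ and on fixed exponents. Except in Theorem 4(i), $n$ is taken large. We write $Z$ for a variable with the stationary law $\pi_\sigma$, $\varphi$ for the standard normal density, and $N(x)=nQ(x)$. Distances between laws are in total variation.

Assumption 1 gives, for $t\ge1$,

$$\frac1K\le\sigma(x)\le\max(K,|x|),\quad\sigma(tx)\le t\sigma(x),\quad\Big|\log\frac{\sigma(x)}{\sigma(y)}\Big|\le(K+1)|\ell(x)-\ell(y)|.\tag{9}$$

The Mills ratio inequalities give, with $t=z/v$,

$$t^2\le\frac{d\log\psi(z/v)}{d\log v}=\frac{2t\varphi(t)}{\psi(t)}\le1+t^2.\tag{10}$$

Let $G$ denote either $\psi$ or $\psi_1(t)=2(t\vee2)\varphi(t\vee2)$. Both are nonincreasing, bounded by one, and satisfy $\log G(t)\sim-t^2/2$. Put $T_\sigma(z)=\mathbb E_\sigma G(z/\sigma(Z))$. For $G=\psi$ this is $Q_\sigma(z)$. For $G=\psi_1$ it is a monotone substitute for $2zf_\sigma(z)$. Since $\pi_\sigma$ is symmetric and $\sigma$ is monotone on each half-line,

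$$\mathbb E\big[G(z/\sigma(Z));\,x<|Z|\le y\big]\ge\tfrac12\{Q(x)-Q(y)\}\,G(z/s(x)),\qquad x<y\le\infty.\tag{11}$$

**Lemma 1.** *Let $\sigma,\sigma'\in\mathcal S$.*

*(a) The stationary law exists and is unique, and $\mathbb E|Z|\le4K$. After $k$ steps, the chain started at $x$ is within $C(1+|x|)e^{-ck}$ of $\pi_\sigma$.*

*(b) If $\sigma\le\sigma'$, then $\mathbb E_\sigma g(Z)\le\mathbb E_{\sigma'}g(Z)$ for every bounded $g$ that is nondecreasing in $|x|$ on each half-line. In particular, $T_\sigma\le T_{\sigma'}$.*

*(c) If $\sigma=\sigma'$ on $[-x,x]$, the two stationary laws of $(Z_0,\dots,Z_m)$ are within $(m+2L^2)Q_\sigma(x)+Ce^{-cL^2}$.*

*(d) If $\|\log(\sigma'/\sigma)\|_\infty\le\rho\le1/L$ and $0\le g\le1$, then*

$$\mathbb E_{\sigma'}g(Z_0,Z_1)\le e^{C\rho L}\,\mathbb E_\sigma g(Z_0,Z_1)+n^{-D},\qquad f_{\sigma'}\le e^{C\rho L}f_\sigma+n^{-D}.$$

*Proof.* (a) We use Harris' theorem in the form of Hairer and Mattingly (2011). Suppose that a kernel $P$ satisfies $PV\le\vartheta V+b$ with $V\ge0$ and $\vartheta<1$. Suppose also that $P(x,\cdot)\ge\epsilon\nu$ on $\{V\le R\}$ for a probability measure $\nu$, some $\epsilon>0$ and some $R>2b/(1-\vartheta)$. Then there is a unique invariant law, and $P^k(x,\cdot)$ is within $C(1+V(x))e^{-ck}$ of it, with constants depending only on $\vartheta,b,\epsilon,R$.

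As $\mathbb E|e_1|<0.8$, (9) allows $V(x)=|x|$, $\vartheta=0.8$, $b=0.8K$, $R=9K$, $\epsilon=1/(9K^2)$ and $\nu=N(0,K^{-2})$. The drift inequality also gives $\mathbb E|Z|\le4K$.

(b) This is the usual monotone comparison [Daley (1968)]. Run both chains from zero with the same innovations. They have the same signs, and $|Z_i|\le|Z_i'|$ by induction. Now use (a).

(c) Start a $\sigma'$-chain at time $-\lceil L^2\rceil$ from the value of the stationary $\sigma$-chain, with the same innovations. The paths agree until the $\sigma$-chain leaves $[-x,x]$. Apply a union bound and (a).

(d) Run each chain from zero for $k=\lceil C_1L\rceil$ steps. For large $C_1$, its last pair is within $n^{-D-1}$ of stationarity. The log-likelihood ratio of the $\sigma'$-path law to the $\sigma$-path law is at most $k\rho+C\rho\sum_{i\le k}Z_i^2/\sigma'(Z_{i-1})^2$. Under $\sigma'$ the sum is $\chi^2_k$, so it is at most $CL$ outside an event of probability $n^{-D-1}$. This proves the first inequality.

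Separating the cases $z^2/\sigma'(x)^2\le CL$ and $z^2/\sigma'(x)^2>CL$ gives $\phi(z;\sigma'(x)^2)\le e^{C\rho L}\phi(z;\sigma(x)^2)+n^{-D-1}$. The second inequality follows by applying the first, with $D+1$, to $\phi(z;\sigma(\cdot)^2)/K$. □

**Lemma 2.** *Let $\sigma\in\mathcal S$.*

*(a) $Q(20y)\le Q(y)/2$ for $y\ge K$.*

*(b) The quantity $-d\log Q(y)/d\ell(y)=2(1+y)f(y)/Q(y)$ is at least $c$ for all $y\ge0$. It is at most $CL$ when $Q(y)\ge n^{-D}$.*

*(c) If $\nu=M^2/\{4s^2(M)\}\ge1$, then $Q(tM)\le t^{-\nu}$ for all $t>0$.*

*Proof.* (a) Let $\mu=\mathbb E[|Z|;|Z|>y]$. If $|Z_0|>y$, then $\mathbb E(|Z_1|\mid Z_0)\le0.8|Z_0|$. If $|Z_0|\le y$, then $t=y/\sigma(Z_0)\ge1$, and (10) gives

$$\mathbb E\big[|Z_1|;|Z_1|>y\mid Z_0\big]=2y\varphi(t)/t\le2y\psi(t).$$

Thus $\mu\le0.8\mu+2yQ(y)$, so $\mu\le10yQ(y)$. Markov's inequality gives (a).

(b) The density decreases on $[0,\infty)$. For $y\ge K$, (a) therefore gives $Q(y)/2\le38yf(y)$. For $y\le K$, use $f(y)\ge f(K)$ and $Q(K)\ge\psi(K^2)$.

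For the upper bound, write $2yf(y)=\mathbb E[2t\varphi(t)]$ with $t=y/\sigma(Z)$. Splitting at $t^2=CL$ and using (10) gives $2yf(y)\le CLQ(y)+n^{-D}$. For $y\le1$, use $f\le K$ and $Q(y)\ge c$.

(c) By (9), $\sigma(x)\le s(M)(1+|x|/M)$, and $\|e_1\|_\nu\le\sqrt\nu$. So the chain started at zero satisfies $\|Z_{i+1}\|_\nu\le(M+\|Z_i\|_\nu)/2$, whence $\|Z_i\|_\nu\le M$. Apply Markov's inequality and let $i\to\infty$. □

**Lemma 3.** *(a) If $|g|\le b$ and $\mathbb Eg^2(Z_0,Z_1)\le V$, then with probability at least $1-Ce^{-cL^2}$,*

$$\Big|\frac1n\sum_{i=1}^ng(Z_{i-1},Z_i)-\mathbb Eg(Z_0,Z_1)\Big|\le L^2\sqrt{V/n}+L^4b/n.$$

*(b) Let $\mathcal A\subset\{1,\dots,n\}$ be predictable, meaning that the event $\{i\in\mathcal A\}$ is determined at time $i-1$. With probability at least $1-2ne^{-L^2/8}$, either $|\mathcal A|<L^2$ or $|\sum_{i\in\mathcal A}(e_i^2-1)|\le L\sqrt{|\mathcal A|}$.*

*Proof.* (a) Split the indices into $\lceil L^2\rceil$ arithmetic progressions with that step. By Lemma 1(a), the pairs in each progression are jointly within $Cne^{-cL^2}$ of an i.i.d. sample. Apply Bernstein's inequality to each progression, which has of order $n/L^2$ terms.

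(b) Append all times after $n$ to $\mathcal A$. By optional skipping, the innovations at the successive selected times are i.i.d. $N(0,1)$. For $m\ge L^2$ we have $\mathbb P(|\chi_m^2-m|>L\sqrt m)\le2e^{-L^2/8}$. Sum over $m\le n$. □

**Lemma 4.** *Let $\sigma\in\mathcal S$, $0<\rho\le1$ and $x\ge3K$. Put $\delta=c_0\rho\{1+N(xe^{-\rho})\}^{-1/2}$ for a small constant $c_0$. There are $\sigma_-\le\sigma\le\sigma_+$ in $\mathcal U(\sigma,\rho)$ such that*

$$\mathcal M_n(\theta,z,\rho)\ge\tfrac14\{1-\theta_{\sigma_-}(z)/\theta_{\sigma_+}(z)\},\qquad\theta\in\{f,Q\},$$

*and, with $t=z/\sigma(Z)$,*

$$1-\frac{T_{\sigma_-}(z)}{T_{\sigma_+}(z)}\ge\frac{c}{T_\sigma(z)}\,\mathbb E_\sigma\big[G(t)\min(1,\delta t^2);\,|Z|>x\big].\tag{12}$$

*For $G=\psi_1$, the expectation is further restricted to $t\ge6$.*

*Proof.* Let $\eta$ be the elasticity of $\sigma$, and let $u=\delta/(\lambda\rho)\le1$. Set $\sigma_\pm=\sigma$ on $|y|\le xe^{-\rho}$. On $xe^{-\rho}<|y|<x$, give $\sigma_-$ the elasticity $(1-u)\eta$ and $\sigma_+$ the elasticity $(1-u)\eta+u\lambda$. Keep $\eta$ on $|y|\ge x$. Then $\sigma_\pm\in\mathcal U(\sigma,\rho)$ and $\sigma_-\le\sigma\le\sigma_+\le e^\delta\sigma_-$, with $\sigma_+=e^\delta\sigma_-$ on $|y|\ge x$.

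Start a $\sigma_\pm$-chain from $\pi_\sigma$ at time $-n$. The Kullback–Leibler divergence of the stationary $\sigma$-path law from this path law is at most $CN(xe^{-\rho})\delta^2\le Cc_0^2$. By Pinsker's inequality and Lemma 1(a), the stationary sample laws under $\sigma_-$ and $\sigma_+$ are within $1/2$ when $c_0$ is small. For any estimate, the two truncated losses sum to at least $1-\theta_{\sigma_-}/\theta_{\sigma_+}$. Le Cam's two-point argument gives the first claim.

By Lemma 1(b), $T_{\sigma_-}\le T_\sigma$ and

$$T_{\sigma_+}-T_{\sigma_-}\ge\Gamma:=\mathbb E_\sigma\big[G(z/\sigma_+(Z))-G(z/\sigma_-(Z))\big].$$

Hence $1-T_{\sigma_-}/T_{\sigma_+}\ge\frac12\min(1,\Gamma/T_\sigma)$. On $|Z|>x$, the logarithm of the ratio of the two terms in $\Gamma$ is at least $c\delta t^2$. For $\psi$ this follows from (10). For $\psi_1$ and $t\ge6$, it follows because the corresponding logarithmic derivative at an argument $t'\ge2$ is $t'^2-1$. The integrand of $\Gamma$ is nonnegative everywhere, and on this set it is at least $G(t)(1-e^{-c\delta t^2})$. This proves (12). □

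The last lemma requires Assumption 2 and some notation. Let

$$p=\frac\gamma{1-\gamma},\qquad\bar p=\frac\lambda{1-\gamma},\qquad m(u)=\frac{u^u}{(1+u)^{1+u}}=\sup_{0<\vartheta<1}\vartheta^u(1-\vartheta),$$

so that $A=m(p)$. The function $h(x)=x^2/\{2As^2(x)\}$ is continuous and regularly varying with index $2-2\gamma$. Choose $M_n\to\infty$ with $h(M_n)=L$, and put $x_n(w)=M_nw^{1/(2-2\gamma)}$.

Let $\sigma_n$ be either $\sigma$ or $\sigma^+_{y_n}$ with $y_n\sim M_n$, and let $s_n$ be the corresponding maximum over the two signs. For $w,k>0$ and $z_n\sim x_n(k)$, regular variation gives

$$G\big(z_n/s_n(x_n(w))\big)=n^{-J(w,k)+o(1)}.\tag{13}$$

Here $J=J_0$ in the first case and $J=J_+$ in the second, where

$$J_0(w,k)=Ak^{1+p}w^{-p},\qquad J_+(w,k)=\begin{cases}Ak^{1+p}w^{-p},&w\le1,\\ Ak^{1+p}w^{-\bar p},&w\ge1.\end{cases}$$

Suppose that $Q_{\sigma_n}(x_n(w))\le n^{-I(w)+o(1)}$ for each $w>0$, where $I$ is continuous on $[0,\infty)$ and $I(0)\le0$. Then, for $0\le w_0<w_1<\infty$,

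$$\mathbb E_{\sigma_n}\big[G(z_n/\sigma_n(Z));\,x_n(w_0)<|Z|\le x_n(w_1)\big]\le n^{-\inf_{w_0<w\le w_1}\{I(w)+J(w,k)\}+o(1)}.\tag{14}$$

To see this, partition $(w_0,w_1]$ into finitely many cells. Bound the probability of each cell at its left endpoint and $G$ at its right endpoint, and then let the mesh tend to zero.

Elementary calculus gives

$$\inf_{w>0}(w+bw^{-u})=\{b/m(u)\}^{1/(1+u)}.\tag{15}$$

In particular, $\inf_w\{w+J_0(w,k)\}=k$. If $\gamma>0$, the function $w+J_0(w,k)$ is strictly convex, with its minimum at $w=\gamma k$.

For $\lambda>\gamma$, (8) can be written as $\kappa^*=\{m(p)/m(\bar p)\}^{1/(\bar p-p)}$. By (15),

$$\inf_{w>0}\{w+Ak^{1+p}w^{-\bar p}\}-k\quad\text{has the sign of}\quad\kappa^*-k.\tag{16}$$

The derivative of $\log m(u)$ is $-\log(1+1/u)$, so $\log\kappa^*$ is the average of $\log(1+1/u)$ over $[p,\bar p]$. Therefore

$$1<1+1/\bar p\le\kappa^*\le1/\gamma.\tag{17}$$

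These inequalities also hold when $\lambda=\gamma$.

**Lemma 5.** *Under Assumptions 1 and 2, the following hold for all $w,k,D>0$.*

*(a) $Q(x_n(w))=n^{-w+o(1)}$. Consequently, $Q(z_n)=n^{-k+o(1)}$ if and only if $z_n\sim x_n(k)$.*

*(b) If $y_n\sim M_n$, then $Q^+_{y_n}(x_n(w))\le n^{-\min(w,\kappa^*)+o(1)}$.*

*(c) Let $G=\psi_1$ and $z_n\sim x_n(k)$. Then $2z_nf_{\sigma'}(z_n)=T_{\sigma'}(z_n)+O(n^{-D})$, uniformly over $\sigma'\in\mathcal S$ with $\sigma'(\pm M_n)\le3s(M_n)$.*

*Proof.* We first prove the upper bounds in (a) and (b) together. Let $k_1>0$ be arbitrary in case (a), and let $k_1=\kappa^*$ in case (b). By (15) and (16), $w+J(w,k)\ge k$ for all $w>0$ and $k\le k_1$. Define

$$H(w)=\liminf_n\{-L^{-1}\log Q_{\sigma_n}(x_n(w))\}.$$

This function is nonnegative and nondecreasing. Lemma 2(c) applies with $M=M_n$ and $\nu\asymp L$, so $H(w_1)\ge k_1$ for some finite $w_1$.

Fix $\vartheta\in(0,1)$, and suppose that $\mu=\sup_{0<k\le k_1}\{\vartheta k-H(k)\}$ is positive. Then (14) applies with $I(w)=\vartheta\min(w,k_1)-\mu$. For $k\le k_1$ and $w\le w_1$,

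$$I(w)+J(w,k)\ge\vartheta k-\mu+(1-\vartheta)J(w_1,k).$$

Use (2), apply (14) on $|Z|\le x_n(w_1)$, and bound the remaining part by its probability. This gives

$$\vartheta k-H(k)\le\max\{0,\ \mu-(1-\vartheta)J(w_1,k)\}.$$

For $k\ge\mu/2$, the right side stays a fixed amount below $\mu$. For $k<\mu/2$, the left side is at most $\mu/2$. This contradicts the definition of $\mu$. Letting $\vartheta\uparrow1$ gives $H(k)\ge k$ for $k\le k_1$, and monotonicity of $H$ completes both upper bounds.

For the lower bound in (a), fix $\vartheta\in(0,1)$ and put $t=\vartheta^{1/(2-2\gamma)}$. By (11), $Q(z)\ge\frac12Q(tz)\psi(z/s(tz))$. So the continuous function $\Lambda(z)=-\log Q(z)/h(z)$ satisfies

$$\Lambda(z)\le\{\vartheta+o(1)\}\Lambda(tz)+A\vartheta^{-p}+o(1),\qquad z\to\infty.$$

Iterating until the argument falls in a fixed compact set gives $\limsup\Lambda(z)\le A/\{\vartheta^p(1-\vartheta)\}$. The infimum over $\vartheta$ is $A/m(p)=1$. Since $h(x_n(w))\sim wL$, (a) follows.

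In (c), the two quantities differ by at most $\mathbb P_{\sigma'}(\sigma'(Z)>z_n/2)$. As $z_n/s(M_n)\asymp\sqrt L$, (9) shows that this event requires $|Z|>c\sqrt L\,M_n$. By Lemma 2(c), its probability is at most $(c\sqrt L)^{-cL}=O(n^{-D})$. □

**Proof of Theorem 1.** For use in Corollary 1, we prove the bound when (4) is computed from $U_i=Z_i+\Delta_i$. Here $\Delta_i$ is determined at time $i-1$ and $|\Delta_i|\le\Delta:=L/\sqrt n$. The theorem is the case $\Delta_i=0$. Write $\sigma_i=\sigma(Z_{i-1})$.

*Step 1: a good event.* With probability at least $1-C/n$, the following three statements hold.

First, $\max_i|e_i|\le L$.

Second, for every interval $I$,

$$\tfrac12n\pi_\sigma(I)-CL^4\le\#\{i:Z_{i-1}\in I\}\le2n\pi_\sigma(I)+CL^4.\tag{18}$$

This follows from Lemma 3(a) for intervals whose endpoints are $l/n$-quantiles of $\pi_\sigma$, and then by sandwiching.

Third, for every retained block $B$ with index $j$, the mean $\chi_B=|B|^{-1}\sum_{i\in B}e_i^2$ satisfies

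$$|\chi_B-1|\le L/\sqrt j\le1/L.\tag{19}$$

Indeed, the conditional density of $U_i$ given the past is at most $K$. With probability $1-C/n$, the $U_i$ are therefore more than $n^{-3}$ apart and, by Markov's inequality, lie in $[-n^2,n^2]$. Each block then equals $\{i:U_{i-1}\in I\}$ for an interval $I$ with endpoints in $n^{-3}\mathbb Z\cap[-n^3,n^3]$. Apply Lemma 3(b) to these polynomially many deterministic intervals.

*Step 2: the geometry of a block.* Suppose that $i$ has rank in $(j^2,(j+1)^2]$ on the side with sign $\epsilon$, where $j\ge j_0$. Put $u=|U_{i-1}|$. The rank lies between the number of lagged values with $\epsilon Z>u+\Delta$ and the number with $\epsilon Z\ge u-\Delta$. By (18), $N(u+\Delta)\le Cj^2$ and $N((u-\Delta)_+)\ge cj^2$. By Lemma 2(b), $\log N$ changes by $O(L\Delta)=o(1)$ between these points. Hence $N\asymp j^2$ throughout this range, and in particular

$$N(|Z_{i-1}|)\asymp j^2.\tag{20}$$

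Let $u'$ and $u''$ be the smallest and largest values of $|U_{i-1}|$ in a retained block. If the interval $(u'+\Delta,u''-\Delta)$ is nonempty, it contains at most $2j+1$ of the values $\epsilon Z_{i-1}$. By (18), $N$ changes by at most $Cj$ across it, so $\log N$ changes by at most $C/j$. By Lemma 2(b), its $\ell$-length is at most $C/j$. Since $\Delta\le L/j$, (9) shows that $\log\sigma_i$ oscillates by at most $CL/j$ within the block.

Replacing $Z_i$ by $U_i$ changes a root mean square by at most $\Delta$. Together with (19), these facts give

$$\log(\hat\sigma_B/\sigma_i)=\tfrac12(\chi_B-1)+O(L^2/j),\qquad i\in B.\tag{21}$$

*Step 3: an envelope.* Fix $z$ with $Q(z)\ge n^{-D}$, and set $\omega=R_n(z)Q(z)$. By (6), $\omega\ge n^{-D-1/2}/2$. By (3) and (11), whenever $N(|x|)\ge1$,

$$\psi(z/\sigma(x))\le3E(x),\qquad E(x):=\frac{n\omega}{\sqrt{N(|x|)}}\ge\frac{n^{-D}}2.$$

Let $g(v)$ be either $\psi(z/v)$ or $(1+z)\phi(z;v^2)$, and write $\partial=d/d\log v$. For $v\ge1/(2K)$ and $k\le2$, differentiation gives $|\partial^kg(v)|\le C(1+t^2)^{k+1}\psi(t)$ with $t=z/v$. This is $O(n^{-D-1})$ when $t^2>C_1L$ and $C_1$ is large. Otherwise, (10) shows that a change of $O(1/L)$ in $\log v$ alters $\psi$ by a bounded factor. Thus, when $N(|x|)\ge1$ and $|\log(v/\sigma(x))|\le C/L$,

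$$|\partial^kg(v)|\le CL^{k+1}E(x),\qquad k=0,1,2.\tag{22}$$

*Step 4: linearization.* Put $\xi_i=g(\sigma_i)+\frac12\partial g(\sigma_i)(e_i^2-1)$. For the density, this is the influence function of Hernandez-Bejarano and Zhao (2026), up to centering and scale. In block $j$, (20) gives $E(Z_{i-1})\asymp n\omega/j$. Taylor's formula with (19), (21) and (22) yields

$$|B|\,g(\hat\sigma_B)=\sum_{i\in B}\big\{g(\sigma_i)+\tfrac12\partial g(\sigma_i)(\chi_B-1)\big\}+O(L^5n\omega/j).$$

We have $\sum_{i\in B}(\chi_B-e_i^2)=0$ and $\sum_{i\in B}|\chi_B-e_i^2|\le Cj$. Also, $\partial g(\sigma_i)$ oscillates by $O(L^4n\omega/j^2)$ within the block. So $\chi_B$ can be replaced by $e_i^2$ within the stated error. Summing over $j\le\sqrt n$ gives

$$\frac1n\sum_B|B|\,g(\hat\sigma_B)=\frac1n\sum_{i\text{ retained}}\xi_i+O(L^6\omega).\tag{23}$$

Define $y$ by $N(y)=c_1L^8$. By (20), for small $c_1$ every retained index has $|Z_{i-1}|\le y$. Whenever $|Z_{i-1}|\le y$ and $|e_i|\le L$, (22) gives $|\xi_i|\le CL^4E(Z_{i-1})\le Cn\omega$.

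At most $2j_0^2$ outer indices are discarded. The two incomplete inner blocks contain $O(\sqrt n)$ indices. By (18), their ranks are of order $n$, so (20) gives $|\xi_i|\le CL^4\sqrt n\,\omega$ for them. At a cost of $O(L^8\omega)$, the average on the right of (23) can therefore be replaced by $n^{-1}\sum_{i=1}^n\tilde\xi_i$, where

$$\tilde\xi_i=\xi_i\,\mathbf 1\{|Z_{i-1}|\le y,\ |e_i|\le L\}.$$

*Step 5: the linear term.* We have $|\tilde\xi_i|\le Cn\omega$. Since $Q(|Z|)$ is uniformly distributed,

$$\mathbb E\tilde\xi_i^2\le CL^4n\omega^2\,\mathbb E\big[1/Q(|Z|);\,|Z|\le y\big]\le CL^5n\omega^2.$$

By Lemma 3(a), the average differs from its mean by $O(L^5\omega)$, except with probability $Ce^{-cL^2}$. The truncation of $e_i$ changes the mean by $O(e^{-cL^2})$. By (3), the truncation at $y$ changes it by

$$\mathbb E\big[g(\sigma(Z));|Z|>y\big]\le CL\,\mathbb P(|Z_0|>y,|Z_1|>z)+Cn^{-D-1}\le CL^5\omega.$$

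We have proved that

$$|\hat Q(z)-Q(z)|+(1+z)|\hat f(z)-f(z)|\le CL^8R_n(z)Q(z).$$

The admissible $z$ lie in $[0,4Kn^D]$. Take a union bound over a grid of mesh $n^{-2D-2}$. On the good event, $\hat Q$, $Q$, $\hat f$, $f$ and $R_nQ$ are all $C$-Lipschitz, so the inequality extends to every admissible $z$. Finally, $(1+z)f(z)\ge cQ(z)$ by Lemma 2(b), which gives (5). □

**Proof of Theorem 2.** Let $\sigma'\in\mathcal U(\sigma,1/L)$. Lemma 1(d), with $D+1$ in place of $D$, gives $Q_{\sigma'}(z)\asymp Q(z)$ and $1+nQ_{\sigma'}(x)\asymp1+N(x)$ uniformly in $x$. It also gives

$$\mathbb P_{\sigma'}(|Z_0|>x,|Z_1|>z)\le C\,\mathbb P_\sigma(|Z_0|>x,|Z_1|>z)+n^{-D-1}.$$

By (6), the value of (3) under $\sigma'$ is therefore at most $CR_n(z)$. Theorem 1 gives the upper bounds.

For the lower bounds, let $W(x)$ be the numerator in (3), and let $V(x)=W(x)/\sqrt{1+N(x)}$. We first show that, for $x\ge3K$ with $s(x)\le z$,

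$$\mathcal M_n(Q,z,\rho)\ge\frac{c\rho\,W(x)}{\sqrt{1+N(xe^{-\rho})}}.\tag{24}$$

By Lemma 4, it suffices to show that inserting the factor $\min(1,t^2)$ into $\mathbb E[\psi(t);|Z|>x]$ loses only a constant factor. For each sign $\epsilon$, let $y_\epsilon=\sup\{y:\sigma(\epsilon y)\le z\}\ge x$. On $x<\epsilon Z\le y_\epsilon$ we have $t\ge1$. If $y_\epsilon$ is finite, then $1/20\le t\le1$ on $y_\epsilon<\epsilon Z\le20y_\epsilon$. By Lemma 2(a), this set carries at least half the probability of $\epsilon Z>y_\epsilon$. This proves (24).

Next, the supremum of $V$ over such $x$ is at least $cR_n(z)$. There are two excluded ranges to check.

- If $x<3K$, then $V(x)\le C/\sqrt n\le CV(3K)$. Here we used $W(3K)\ge Q(3K)\ge c$, which holds by monotonicity of $\sigma$. Note that $s(3K)\le3K\le z$.
- If $s(x)>z$, choose $y\in[3K,x)$ with $s(y)=z$. Then $W(x)Q(z)\le Q(x)$, while $W(y)Q(z)\ge\frac12\psi(1)Q(y)$ by (11). As $q/\sqrt{1+nq}$ increases in $q$, we get $V(x)\le CV(y)$.

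Choose an admissible $x$ with $V(x)\ge cR_n(z)$. Then $Q(x)\ge W(x)Q(z)\ge n^{-D-1}$, and Lemma 2(b) gives $N(xe^{-1/L})\le CN(x)$. Now (24) with $\rho=1/L$ proves (i).

In (ii), $s(y)\ge cy$ for all $y>0$, because $s(y)/y$ is nonincreasing. By (11), $W(z)\ge c$ and $Q(z)\ge cQ(z/e)$. Apply (24) with $x=z$. □

**Proof of Theorem 3.** By Lemma 5(a), $z_n\sim x_n(\kappa)$. By Lemmas 2(b) and 5(c), $T_\sigma(z_n)=n^{-\kappa+o(1)}$ for both choices of $G$. Put

$$\Phi(w)=w+J_0(w,\kappa)+\tfrac12(1-w)_+-\kappa.$$

Taking $x=x_n(w)$ in (3) and using (11) and (13) gives $R_n(z_n)\ge n^{-\Phi(w)+o(1)}$. In the other direction,

$$R_n(z_n)Q(z_n)\le\mathbb E\big[\psi(z_n/\sigma(Z))\{1+N(|Z|)\}^{-1/2}\big].$$

The part with $|Z|>x_n(\kappa+1)$ is negligible by (6). On the rest, use the partition from (14), bounding the extra factor at the right endpoint of each cell. Hence $R_n(z_n)=n^{-\inf\Phi+o(1)}$.

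Let $\gamma\kappa<1$. Then $\Phi$ increases on $[1,\infty)$, so we minimize $(1+w)/2+J_0(w,\kappa)-\kappa$ over $(0,1]$. By (15), the unconstrained infimum is $\frac12+2^{-\gamma}\kappa-\kappa$, reached at $w=2^{1-\gamma}\gamma\kappa$, or as $w\downarrow0$ if $\gamma=0$. If that point exceeds one, the constrained minimum is at $w=1$. This gives $\inf\Phi=r(\kappa)$. The infimum is positive, because $w+J_0(w,\kappa)-\kappa$ approaches zero only near $w=\gamma\kappa<1$, where $(1-w)_+>0$. The upper bounds in (i) now follow from Theorems 1 and 2.

For the lower bounds, apply Lemma 4 with $\rho=1/L$ and $x=x_n(w)$. Fix $w_1>\max(w,\kappa)$. On $|Z|\le x_n(w_1)$ we have $t^2\ge cL$. Thus (12) gives

$$1-\frac{T_{\sigma_-}(z_n)}{T_{\sigma_+}(z_n)}\ge\frac{c\,\mathbb E\big[G(t);\,x_n(w)<|Z|\le x_n(w_1)\big]}{T_\sigma(z_n)\sqrt{1+n^{1-w+o(1)}}}.\tag{25}$$

By (11) and (13), the right side is at least $n^{-\Phi(w)+o(1)}$. Optimizing over $w$ proves (i) for $Q$.

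If $\gamma\kappa>1$, choose $1<w<\gamma\kappa$. By (14) and strict convexity, the contribution of $|Z|\le x_n(w)$ to $T_\sigma(z_n)$ is polynomially smaller than $n^{-\kappa}$. So is the contribution of $|Z|>x_n(w_1)$. The right side of (25) is then bounded away from zero, which proves (ii) for $Q$.

For $f$, take $G=\psi_1$. By Lemma 5(c) and $T_{\sigma_+}\ge T_\sigma$, the ratios $f_{\sigma_-}/f_{\sigma_+}$ and $T_{\sigma_-}/T_{\sigma_+}$ at $z_n$ differ by $O(n^{-D})$ for every $D$. Both conclusions follow. □

**Proof of Theorem 4.** (i) By optional skipping, the sum of $e_i^2$ over the first $m$ times with $Z_{i-1}\in B_k$ is $\chi_m^2$. A union bound over $m\le n$ and $k\in\mathbb Z$ gives $\mathbb P(\sigma\notin\mathcal C_n)\le\frac\alpha4\sum_k(1+k^2)^{-1}\le\alpha$.

(ii) Since $a_n\le4Kn$, the cells meeting $[-a_n,a_n]$ have $|k|\le CL^3$. By Lemma 2(b), each has probability at least $cL^{-2}Q(a_n)=cL^6/n$. By Lemma 3, with probability tending to one, all of them satisfy $N_k\ge cL^6$ and $S_k(\sigma)/N_k=1+O(L^{-2})$.

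On this event, the acceptance intervals give $S_k(\sigma')/N_k=1+O(L^{-2})$ for every $\sigma'\in\mathcal C_n$. The ratio $S_k(\sigma')/S_k(\sigma)$ is a weighted average of $(\sigma/\sigma')^2$ over $B_k$. By (9), $\log(\sigma/\sigma')$ oscillates by $O(L^{-2})$ on $B_k$. Hence $|\log(\sigma'/\sigma)|\le CL^{-2}$ on $[-a_n,a_n]$.

Let $\sigma''$ be the continuous function that equals $\sigma$ on $[-a_n,a_n]$ and has the elasticity of $\sigma'$ outside. Then

$$\sigma''\in\mathcal S,\qquad\sigma^-_{a_n}\le\sigma''\le\sigma^+_{a_n},\qquad\|\log(\sigma'/\sigma'')\|_\infty\le CL^{-2}.\tag{26}$$

Lemma 1(b), together with Lemma 1(d) in both directions, proves (ii).

(iii) By Lemma 1(c), the sample laws under $\sigma^\pm_{b_n}$ are within $C/L$ of the law under $\sigma$. Under $\sigma$, an honest interval for $\theta(z)$ therefore contains each of the two values $\theta_{\sigma^\pm_{b_n}}(z)$ with probability at least $1-\alpha-C/L$. This proves (iii), and the same statement for $\theta=f$. □

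**Proof of Theorem 5.** The bounds on $\kappa^*$ are (17). By Lemma 5(a), $a_n\sim b_n\sim M_n$ and $z_n\sim x_n(\kappa)$. All functionals below are evaluated at $z_n$. Recall that $T_\sigma=n^{-\kappa+o(1)}$.

(i) Write $\sigma_\pm=\sigma^\pm_{a_n}$. By Lemma 1(c), their stationary laws are within $n^{-1+o(1)}$. Add and subtract $\mathbb E_{\sigma_+}G(z_n/\sigma_-(Z))$. Since $\sigma_-\le s(a_n)$ everywhere,

$$T_{\sigma_+}-T_{\sigma_-}\le\mathbb E_{\sigma_+}\big[G(z_n/\sigma_+(Z));\,|Z|>a_n\big]+n^{-1+o(1)}G(z_n/s(a_n)).$$

Let $\mu=\inf_{w\ge1}\{w+J_+(w,\kappa)\}$. Then $\mu>\kappa$. This follows from (16) if $\lambda>\gamma$, and from $\gamma\kappa<1$ and strict convexity if $\lambda=\gamma$.

By (13), the second term on the right is at most $n^{-\mu+o(1)}$. For the first term, use Lemma 5(b) and (14) with $w_1=\kappa^*$ and $w_0\uparrow1$. The region $|Z|>x_n(\kappa^*)$ has probability at most $n^{-\kappa^*+o(1)}$. Therefore

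$$T_{\sigma_+}-T_{\sigma_-}\le n^{-\min(\mu,\kappa^*)+o(1)}=o(T_\sigma).$$

By Lemma 1(b), $T_{\sigma''}/T_\sigma\to1$ uniformly over the functions $\sigma''$ in (26). With Lemma 5(c), this gives $\theta_{\sigma''}/\theta_\sigma\to1$ for both $\theta=Q$ and $\theta=f$. Lemma 1(d) transfers the conclusion to every $\sigma'\in\mathcal C_n$.

(ii) Now write $\sigma_\pm=\sigma^\pm_{b_n}$. By the proof of Theorem 4(iii) and Lemma 5(c), it suffices to show that $T_{\sigma_+}/T_{\sigma_-}\ge n^\varepsilon$ for some $\varepsilon>0$. We have $T_{\sigma_-}\le T_\sigma\le T_{\sigma_+}$.

Suppose that $\lambda>\gamma$, and put $w=\kappa\bar p/(1+\bar p)$. By (17), $w>1$. The condition $\kappa>\kappa^*$ means $A\kappa^{1+p}<m(\bar p)\kappa^{1+\bar p}$, and so $J_+(w,\kappa)<\kappa/(1+\bar p)=\kappa-w$. Since $Q_{\sigma_+}\ge Q_\sigma$, (11) and (13) give

$$T_{\sigma_+}\ge n^{-w-J_+(w,\kappa)+o(1)}.$$

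This is polynomially larger than $T_\sigma$.

Suppose that $\lambda=\gamma$, so that $\gamma\kappa>1$. By Lemma 1(b), (13) and (14),

$$T_{\sigma_-}\le\mathbb E_\sigma\big[G(z_n/\sigma(Z));|Z|\le b_n\big]+Q(b_n)G(z_n/s(b_n))\le n^{-1-J_0(1,\kappa)+o(1)}.$$

Here we used that $w+J_0(w,\kappa)$ decreases on $(0,\gamma\kappa]$. Strict convexity gives $1+J_0(1,\kappa)>\kappa$, so $T_{\sigma_-}$ is polynomially smaller than $T_\sigma$. □

**Proof of Corollary 1.** For fixed $M$, only a bounded number of grid points $b$ satisfy $\|b-\beta\|\le M/\sqrt n$. For each of them, apply the proof of Theorem 1 with $\Delta_i$ equal to $X_i^T(\beta-b)$ truncated at $\pm L/\sqrt n$. By Assumption 3(ii), the truncation is inactive with probability tending to one. The constant in (5) does not depend on $M$. Letting $M\to\infty$ after $n\to\infty$ proves the first claim.

For the second, we may assume that $\varepsilon<r(\kappa)$. Put $d_n=n^{-r(\kappa)+\varepsilon/2}$. The evaluation of $R_n$ in Theorem 3 holds along every sequence asymptotic to $z_{\tau_n}$. Hence the relative errors of $\hat Q$ and $\hat f$ are $o_p(d_n)$, uniformly on $|z/z_{\tau_n}-1|\le d_n$.

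By Lemma 2(b), at the two endpoints of this interval $Q$ differs from $Q(z_{\tau_n})=2(1-\tau_n)$ by a relative amount of at least $cd_n$. As $\hat Q$ is decreasing, $\hat z_{\tau_n}$ lies in the interval with probability tending to one.

Finally, $z|df(z)/dz|=\mathbb E[t^2\phi(z;\sigma^2(Z))]$ with $t=z/\sigma(Z)$. Splitting at $t^2=CL$ shows that this is at most $CLf(z)$ on the interval. Thus $f(\hat z_{\tau_n})/f(z_{\tau_n})=1+O_p(Ld_n)$, which completes the proof. □
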